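\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbS}{\mathbb{S}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dk}{\mathrm{d}_\mathrm{K}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\id}{\mathrm{id}}

\title{\textbf{Burst-Erasure Permutation Codes within a Constant Factor of the Averaging Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

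\begin{abstract}
A set of permutations of length $n$ is a $t$-burst code if any $t$ consecutive entries of a codeword can be recovered from the other entries. This property alone implies the averaging bound $n!/t!$ for codes of Kendall-$\tau$ distance greater than $\binom t2$. We prove that for $t$-burst codes the bound is sharp up to an absolute constant, for all $n$ and $t$. In fact, the symmetric group can be partitioned into $O(t!)$ such codes, so that the optimal redundancy for a burst of $t$ erasures is $\log_2 t!+O(1)$ bits. We also show that $t$-burst codes attain the bound up to a factor $1-o(1)$ when $t\to\infty$ and $n=o(t\log t)$. Both constructions are non-explicit.
\end{abstract}

\bigskip

\section{Introduction}

In rank modulation, information is stored as a permutation, which lists the cells of a memory in order of their charge. Noise mostly affects the order of cells whose charges are close. This is the motivation for codes in the Kendall-$\tau$ metric. Bounds and constructions for them can be found in \cite{JSB,BM,BE,AJMR}.

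Jany and Ravagnani \cite{JR} showed that a code of length $n$ and minimum Kendall-$\tau$ distance greater than $\binom t2$ has at most $n!/t!$ codewords. They call this the \emph{averaging bound}, and they call the codes attaining it \emph{$t$-balanced}. Such a code is a design: every admissible assignment of the entries outside a window of $t$ consecutive positions extends to exactly one codeword. By playing this structure against the minimum distance, they proved that there are no $t$-balanced codes for $t\ge3$.

The averaging bound, however, uses only one consequence of the minimum distance, namely that no two codewords agree outside a window. We call codes with this property \emph{$t$-burst codes}. They are exactly the permutation codes that correct a burst of $t$ erasures. For instance, they restore the order of $t$ consecutive ranks that a reader was unable to separate. The result of \cite{JR} leaves open how large these codes can be.

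For words over a finite alphabet the corresponding question is answered by $t$ interleaved parity checks, which meet the counting bound at every length. Interleaving does not carry over to permutations, because the symbols that occupy a window are not known in advance. Two other approaches are available.
\begin{enumerate}
\item[1)] A greedy choice of codewords misses the bound by a factor of at most $n$.
\item[2)] Checks on the relative order of consecutive entries miss it by a factor that is independent of $n$, but is a power of $t!$.
\end{enumerate}
Checks of the second kind are a main tool in the construction of permutation codes for a burst of deletions \cite{Chee,SZG,WTSGF,SLZG}, a line of work that goes back to Levenshtein \cite{Lev} and is the closest to ours. Erasures in arbitrary positions of a permutation are studied in \cite{Gab}, and rearrangements of a substring of an ordinary word in \cite{CM}.

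In this paper we determine the largest size $M(n,t)$ of a $t$-burst code of length $n$ up to an absolute constant. Our main result (Theorem~\ref{thm:main}) is that there is a constant $C$ with
\[
\frac1C\cdot\frac{n!}{t!}\ \le\ M(n,t)\ \le\ \frac{n!}{t!}\qquad\text{for all } 1\le t\le n.
\]
The proof, given in Section~\ref{sec:all}, provides short runs of windows with check bits of their own, in such a way that the other windows do not pay for them. The constant is very large, and we do not optimize it. In Section~\ref{sec:long} we remove the constant for long bursts: by a different method we show that $M(n,t)=(1-o(1))\,n!/t!$ if $t\to\infty$ and $n=o(t\log t)$ (Theorem~\ref{thm:long}). We do not determine when the bound is attained exactly, and our codes are not claimed to have large Kendall-$\tau$ distance; see Remark~\ref{rem:distance}.

\section{Burst Codes and the Averaging Bound}

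This section contains the definitions, the elementary bounds, and the two external results that we use.

\begin{notation}
We write $[n]=\{1,\ldots,n\}$, and all intervals are intervals of integers. A permutation $\sigma\in\mbS_n$ is viewed as the word $[\sigma(1)\cdots\sigma(n)]$, and $\id$ is the identity. For a finite set $U$ of positions, the \emph{puncturing} $\sigma|_U$ records the relative order of the entries $\sigma(i)$, $i\in U$. The Kendall-$\tau$ distance $\dk(\sigma,\tau)$ is the number of pairs of symbols that appear in opposite orders in $\sigma$ and $\tau$.
\end{notation}

\begin{definition}
Let $1\le t\le n$ and $1\le s\le n-t+1$. The $s$-th \emph{window} is $W_s=[s,s+t)$, and the \emph{cube} of $\sigma$ at $s$ is
\[
Q_s(\sigma)=\{\tau : \tau(i)=\sigma(i)\text{ for all } i\notin W_s\}.
\]
A set $\mC\subseteq\mbS_n$ is a \emph{$t$-burst code} if it contains at most one element of every cube. We denote by $M(n,t)$ the largest cardinality of such a set.
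\end{definition}

Thus a codeword of a $t$-burst code can be recovered after the entries in one window are erased. Equivalently, every nontrivial rearrangement inside one window is detected.

\begin{proposition}\label{prop:upper}
We have $M(n,t)\le n!/t!$. Moreover, every code of minimum Kendall-$\tau$ distance greater than $\binom t2$ is a $t$-burst code.
\end{proposition}

\begin{proof}
For fixed $s$, the cubes at $s$ partition $\mbS_n$ into $n!/t!$ sets. Two members of a cube can disagree only on pairs formed from the $t$ symbols in the window.
\end{proof}

Proposition~\ref{prop:upper} is the averaging bound of \cite[Section~3]{JR}. Unlike $t$-balanced codes, $t$-burst codes can attain it for $t\ge3$.

\begin{example}\label{ex:affine}
A sharply $(n-t)$-transitive set of permutations is a $t$-burst code of size $n!/t!$. For instance, the maps $x\mapsto ax+b$ of $\FF_5$ with $a\neq0$ form a $3$-burst code of size $20=5!/3!$.
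\end{example}

For comparison with our results, we spell out the two lower bounds mentioned in the introduction.

\begin{itemize}
\item[(i)] \textbf{Greedy bound.} A permutation shares a cube with at most $(n-t+1)(t!-1)$ others. Hence $\mbS_n$ can be partitioned into at most $(n-t+1)\,t!$ burst codes.

\item[(ii)] \textbf{Pattern checks}; cf.\ \cite{Chee,SZG,WTSGF}. Cut the positions into blocks of length $2t$ in two ways, one shifted by $t$ against the other. For each way, add up the lexicographic ranks of the puncturings on the blocks, modulo $(2t)!$. Every window lies in a block of one of the two systems. Hence the two sums partition $\mbS_n$ into at most $((2t)!)^2$ burst codes.
\end{itemize}

\begin{remark}\label{rem:distance}
The minimum distance has to be given up if one wants codes of size comparable to $n!/t!$ at all lengths. Indeed, a Kendall-$\tau$ ball of radius one has $n$ elements. So for $n>C\,t!$, a code with at least $n!/(C\,t!)$ codewords has minimum distance at most~$2$.
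\end{remark}

Besides the Chernoff bound, we need the following two theorems.

\begin{theorem}[Beck and Fiala \cite{BF}]\label{thm:BF}
Let $\mathcal A$ be a family of subsets of a finite set $\Omega$, such that every element lies in at most $\Delta$ members of $\mathcal A$. There is a map $\Omega\to\FF_2$ that takes each value at most $|A|/2+\Delta$ times on every $A\in\mathcal A$.
\end{theorem}

\begin{theorem}[Freedman \cite{Fr}]\label{thm:Fr}
Let $\xi_1,\ldots,\xi_R$ be martingale differences with $\xi_i\le K$, whose conditional variances sum to at most $V$. For $a>0$, the probability that some partial sum is at least $a$ is at most $\exp\bigl(-a^2/(2V+2Ka)\bigr)$.
\end{theorem}

\section{Codes of Arbitrary Length}\label{sec:all}

In this section we colour all permutations with $O(t!)$ colours so that the members of every cube get distinct colours.

We begin with an outline. A random hash function leaves about $t^2$ candidates in each cube, up to the orientation of certain pairs of positions, which we call switches. Further check bits then separate the candidates. Each check bit is designed for a short run of windows. It also changes when other nearby windows are rearranged, so it cannot simply be summed with the check bits of those windows. Storing all these bits separately would cost a factor exponential in $t$. We instead add each check bit to the orientations of a chain of switches. In the windows for which the bit was designed, the sum reveals the bit. In every other window it reveals the orientation of one switch, which had to be stored in any case.

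\begin{notation}
To avoid boundary effects we work in the group $\mbS$ of permutations of $\ZZ$ that move finitely many integers. It contains every $\mbS_n$. Windows and cubes are defined for all $s\in\ZZ$ as before. Until the proof of Theorem~\ref{thm:main}, we assume that $t$ exceeds a sufficiently large absolute constant.

Let $m$ be the largest integer with $m\equiv1\pmod{10}$ and $2m\le t-2$, so that $2\le t-2m\le21$. Define $J$ by $t^2\le2^J<2t^2$, and put $\kappa=44$.
\end{notation}

We first define the switches. For $i\in\ZZ$ let
\[
o_i=\begin{cases}2i+1&\text{if $t$ is even and $\lfloor 2i/t\rfloor$ is odd},\\ 2i&\text{otherwise.}\end{cases}
\]
The \emph{time} of $s\in\ZZ$ is the integer $\iota(s)=i$ with $o_i\le s<o_{i+1}$. We have $2\iota(s)\le s\le2\iota(s)+2$, so at most three values of $s$ have the same time.

\begin{definition}
The $i$-th \emph{switch} is the pair of positions $P_i=\{o_{i+m}-1,\ o_i+t-1\}$. To \emph{apply} it to a permutation is to exchange the entries in these two positions. A switch is \emph{cut} by a window if exactly one of its positions lies in the window.
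\end{definition}

\begin{lemma}\label{lem:switch}
The following hold.
\begin{enumerate}
\item[(1)] The switches are pairwise disjoint, the two positions of a switch are at distance between $1$ and $22$, and $P_{i+t}=P_i+2t$.
\item[(2)] We have $P_i\subseteq W_s$ if and only if $\iota(s)\in[i,i+m)$. In particular, every window contains exactly $m$ switches.
\item[(3)] Every window cuts at most $\kappa$ switches.
\end{enumerate}
\end{lemma}

\begin{proof}
The second position of $P_i$ exceeds the first by $t-(o_{i+m}-o_i)$, which is within $1$ of $t-2m$. Periodicity follows from $o_{i+t}=o_i+2t$. For disjointness it is enough to check that $o_{i'}=o_i+t$ never holds. For odd $t$ this follows from parity. For even $t$ the equality would force $i'=i+t/2$, and then $o_{i'}$ and $o_i$ have opposite parities. This proves (1).

The inclusion in (2) is equivalent to $o_i\le s<o_{i+m}$. For (3), the first position of a switch cut by $W_s$ lies in $[s-22,s)$ or in $[s+t-22,s+t)$.
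\end{proof}

The hash function and the check bits will not depend on the orientations of the switches. We make this precise as follows.

\begin{definition}
A finite set $U\subseteq\ZZ$ is \emph{closed} if it contains every switch that it meets. Two permutations have the same \emph{shape} on a closed set $U$ if their puncturings on $U$ can be made equal by applying switches contained in $U$. We write $\sh_U(\sigma)$ for the shape of $\sigma$. A function on $\mbS$ is \emph{$U$-local} if it depends only on $\sh_U$.
\end{definition}

A $U$-local function is invariant under all switches. It is also $U'$-local for every closed $U'\supseteq U$, and it is constant on every cube whose window is disjoint from $U$.

\begin{lemma}\label{lem:shape}
Let $U$ be a closed set containing $W_s$.
\begin{enumerate}
\item[(1)] Two members of a cube at $s$ have the same shape on $U$ if and only if they differ by switches contained in $W_s$. Thus every shape that occurs in the cube occurs $2^m$ times.
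\item[(2)] Every shape on $U$ belongs to at most $2^\kappa$ distinct sets of the form $\sh_U(Q_s(\sigma))$, $\sigma\in\mbS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two members of a cube use the same symbols on $U$ and agree outside $U$. If their shapes agree, then one is obtained from the other by applying some switches. The switches are disjoint and no entry outside $W_s$ moves, so all the switches applied lie in $W_s$. The converse is clear.

For (2), suppose that a given shape lies in $\sh_U(Q_s(\sigma))$. Replacing $\sigma$ by another member of its cube, we may assume that $\sigma$ has this shape. The set $\sh_U(Q_s(\sigma))$ depends only on $\sigma|_U$. It does not change if we apply to $\sigma$ a switch that is contained in $W_s$ or disjoint from $W_s$. Only the orientations of the cut switches remain, and these give at most $2^\kappa$ possibilities.
\end{proof}

We next construct the hash function.

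\begin{notation}
For $b\in\ZZ$, let $Y_b$ be the smallest closed set containing $[2tb,2tb+3t)$. For $s\in\ZZ$ put $b(s)=\lfloor s/(2t)\rfloor$ and
\[
V_s=Y_{b(s)-1}\cup Y_{b(s)}\cup Y_{b(s)+1}.
\]
By Lemma~\ref{lem:switch}, we have $W_s\subseteq Y_{b(s)}$, and $W_s$ meets no $Y_b$ other than these three. Moreover $|V_s|\le8t$, and all positions of $V_s$ are within distance $5t+22$ of $s$.
\end{notation}

\begin{lemma}\label{lem:hash}
Let $q=\lceil t!/2^{m+J}\rceil$. There are $Y_b$-local functions $h_b:\mbS\to\ZZ/q\ZZ$ such that, for every $s$, the function
\[
H_s=h_{b(s)-1}+h_{b(s)}+h_{b(s)+1}
\]
takes each value at most $2^{m+J+1}$ times on every cube at $s$.
\end{lemma}

\begin{proof}
Translation identifies the shapes on $Y_b$ with those on $Y_0$. Choose three independent, uniformly random maps from these shapes to $\ZZ/q\ZZ$, and let $h_b$ use the map numbered $b\bmod3$.

Fix a cube at $s$ and a value $y$, and condition on $h_{b(s)-1}$ and $h_{b(s)+1}$. By Lemma~\ref{lem:shape}(1), the cube consists of $t!/2^m$ orbits under the switches in $W_s$, and these orbits have distinct shapes on $Y_{b(s)}$. The function $H_s$ is constant on each orbit, and its values on different orbits are independent and uniform. So the number of orbits with value $y$ is binomial with mean at most $2^J$. By the Chernoff bound, it exceeds $2^{J+1}$ with probability at most $e^{-t^2/3}$.

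This event depends only on $s \bmod 6t$, on $y$, and on the puncturing on $V_s$ of one member of the cube. There are therefore at most $6t\cdot q\cdot(8t)!=e^{O(t\log t)}$ events to avoid, and the union bound concludes the proof.
\end{proof}

We now decide which windows each check bit serves, and which bits are added together.

\begin{notation}\label{not:intervals}
Write every integer $j\ge1$ as $j=3u+a$ with $u\ge0$ and $a\in\{1,2,3\}$, and let
\[
B_j=\{40y+10a : y\equiv2^u \pmod{2^{u+1}}\}.
\]
This is an arithmetic progression of difference $L_j=80\cdot2^u\le80\cdot2^{j/3}$. The sets $40\ZZ,B_1,B_2,\ldots$ are pairwise disjoint subsets of $10\ZZ$. Put
\[
\Delta_j=3\cdot2^\kappa L_j,\qquad \nu=2+\sum_{j\ge1}2^{1-j}\Delta_j<\infty,
\]
and fix a positive integer $c$ with
\begin{equation}\label{eq:c}
120\,c\cdot4^\kappa\,\nu\,(c+1)^\kappa<2^c.
\end{equation}
Both $\nu$ and $c$ are absolute constants. We consider three kinds of intervals of times:
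\begin{itemize}
\item the \emph{switch intervals} $[i,i+m)$, one for each switch $P_i$;
\item the \emph{intervals of level $j$}, namely $[i,i+L_j)$ with $i\in B_j$, for $1\le j\le J$;
\item the \emph{final intervals} $[40y,40(y+2c))$, for $y\in\ZZ$.
\end{itemize}
Intervals of the last two kinds are called \emph{check intervals}. We write $I_j(s)$ for the interval of level $j$ that contains $\iota(s)$.
\end{notation}

\begin{lemma}\label{lem:tracks}
The intervals of Notation~\ref{not:intervals} can be divided into $m+J+2c$ families, called \emph{tracks}, such that every track is a partition of $\ZZ$, and any two check intervals of a track are at distance more than $10m$.
\end{lemma}

\begin{proof}
Say that $[i,i')$ starts at $i$ and ends at $i'$. Call the elements of $40\ZZ\cup B_1\cup\cdots\cup B_J$ marked. At every integer, one switch interval starts and one ends. At a marked integer, exactly one check interval starts and exactly one ends as well. No check interval starts or ends elsewhere.

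At an unmarked integer, link the switch interval that ends to the one that starts. At a marked integer, link the ending switch interval to the starting check interval, and the ending check interval to the starting switch interval. This divides all intervals into two-sided infinite chains, each of which partitions $\ZZ$. Every integer lies in $m+J+2c$ intervals, so this is the number of chains.

A check interval ends at a multiple of $10$ and is followed by a switch interval. Since $m\equiv1\pmod{10}$, the chain needs ten switch intervals to return to a multiple of $10$.
\end{proof}

For an interval $I$ of times and $0\le j\le J$, let $U_j(I)$ be the union of the sets $V_s$, over all $s$ whose time is within distance $L_{j+1}+\cdots+L_J$ of $I$. This set is closed, and
\begin{equation}\label{eq:nested}
V_s\subseteq U_j(I)\quad\text{and}\quad U_{j'}(I_{j'}(s))\subseteq U_j(I)\qquad\text{if $\iota(s)\in I$ and $j<j'\le J$.}
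\end{equation}
Since $L_1+\cdots+L_J=O(t^{2/3})$, we also have that
\begin{equation}\label{eq:range}
\text{every position of $U_j(I)$ is within distance $6t$ of $2i$ for some $i\in I$.}
\end{equation}
The next result provides one bit per level, and each bit roughly halves the number of candidates.

\begin{lemma}\label{lem:halve}
One can assign to every interval $I$ of level $j$ a $U_j(I)$-local function $g_I:\mbS\to\FF_2$ such that, for every $s$, the function $(H_s,g_{I_J(s)},\ldots,g_{I_1(s)})$ takes each value at most $2^m\nu$ times on every cube at $s$.
\end{lemma}

\begin{proof}
Let $\nu_J=2^{J+1}$ and $\nu_{j-1}=\nu_j/2+\Delta_j$, so that $\nu_0\le\nu$. We treat the levels in decreasing order. We maintain that
\[
F_{s,j}=(H_s,g_{I_J(s)},\ldots,g_{I_{j+1}(s)})
\]
takes each value at most $2^m\nu_j$ times on every cube at $s$. For $j=J$ this is Lemma~\ref{lem:hash}.

Let $I$ be an interval of level $j$, and let $U=U_j(I)$. By \eqref{eq:nested}, the function $F_{s,j}$ is $U$-local whenever $\iota(s)\in I$. For every such $s$, split every set $\sh_U(Q_s(\sigma))$ according to the value of $F_{s,j}$, and let $\mathcal A$ be the family of all parts obtained. By Lemma~\ref{lem:shape}(1), each part has at most $\nu_j$ elements. There are at most $3L_j$ values of $s$, so by Lemma~\ref{lem:shape}(2) every shape lies in at most $\Delta_j$ parts.

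Let $g_I$ be the map on shapes given by Theorem~\ref{thm:BF}. It takes each value at most $\nu_{j-1}$ times on every part, which is the required bound for $F_{s,j-1}$.
\end{proof}

A bounded number of candidates remains, and the final intervals separate them. The orientation of a cut switch can change inside a cube, so we have to allow for a few unreadable bits. Call a track \emph{clean at $s$} if none of its switches is cut by $W_s$, and call an interval clean at $s$ if its track is. At most $\kappa$ tracks are not clean at $s$.

\begin{lemma}\label{lem:final}
One can assign to every final interval $I$ a $U_0(I)$-local function $g_I:\mbS\to\FF_2$ such that the following holds for all $s$. Suppose that $\sigma$ and $\tau$ lie in the same cube at $s$, that $H_s(\sigma)=H_s(\tau)$, and that $g_I(\sigma)=g_I(\tau)$ for all check intervals $I\ni\iota(s)$ that are clean at $s$. Then $\sigma$ and $\tau$ differ by switches contained in $W_s$.
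\end{lemma}

\begin{proof}
For $z\in\ZZ$ let $G=[40cz,40c(z+1))$ and $U=U_0(G)$. The $c$ final intervals $[40y,40(y+2c))$ with $c(z-1)\le y<cz$ all contain $G$, and every final interval arises from exactly one $z$.

Define a graph on the shapes on $U$. Two distinct shapes are adjacent if, for some $s$ with $\iota(s)\in G$, they occur in a common cube at $s$ and give the same value to $H_s$ and to every $g_{I_j(s)}$ with $I_j(s)$ clean at $s$. All these functions are $U$-local by \eqref{eq:nested}.

We bound the degree of a shape. There are at most $120c$ choices of $s$, and at most $2^\kappa$ choices of a set $\sh_U(Q_s(\sigma))$ containing the shape. There are at most $2^\kappa$ choices for the values of those $g_{I_j(s)}$ with $I_j(s)$ not clean. By Lemma~\ref{lem:halve}, each choice leaves at most $\nu$ shapes. So the degree is at most $120c\cdot4^\kappa\nu$.

A Hamming ball of radius $\kappa$ in $\FF_2^c$ has at most $(c+1)^\kappa$ elements. By \eqref{eq:c}, we can label the shapes greedily with vectors of $\FF_2^c$ so that the labels of adjacent shapes differ in more than $\kappa$ coordinates. Assign the $c$ coordinate functions to the $c$ final intervals above.

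Now let $\sigma$ and $\tau$ be as in the statement, and choose $z$ with $\iota(s)\in G$. The $c$ final intervals contain $\iota(s)$, so they lie on distinct tracks. Hence the labels of $\sigma$ and $\tau$ differ in at most $\kappa$ coordinates. If their shapes on $U$ were distinct, they would be adjacent, which is impossible. We conclude by Lemma~\ref{lem:shape}(1).
\end{proof}

We can now assemble the colouring and prove the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le t\le n$, the group $\mbS_n$ can be partitioned into at most $C\,t!$ sets that are $t$-burst codes. In particular,
\[
\frac{n!}{C\,t!}\le M(n,t)\le\frac{n!}{t!}.
\]
\end{theorem}

\begin{proof}
Let $t_0$ be an absolute constant such that the preceding results hold for $t\ge t_0$, and suppose first that $t\ge t_0$. For the switch interval $I=[i,i+m)$, let $g_I(\sigma)\in\FF_2$ be $0$ if the two entries of $\sigma$ on $P_i$ are in increasing order, and $1$ otherwise. The colour of $\sigma\in\mbS$ consists of
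\[
H(\sigma)=\sum_{b\in\ZZ}\bigl(h_b(\sigma)-h_b(\id)\bigr)\in\ZZ/q\ZZ
\]
and of one bit for each track $\mathcal T$, namely
\[
g_{\mathcal T}(\sigma)=\sum_{I\in\mathcal T}\bigl(g_I(\sigma)-g_I(\id)\bigr)\in\FF_2.
\]
Each sum has finitely many nonzero terms. Since $t!\ge 2^{m+J}$, the number of colours is at most $q\cdot2^{m+J+2c}\le2^{2c+1}t!$.

Let $\sigma$ and $\tau$ have the same colour and lie in the same cube at $s$. We show that $\sigma=\tau$. On this cube $H-H_s$ is constant, so $H_s(\sigma)=H_s(\tau)$.

\medskip
\textbf{Claim.} If a check interval $I$ contains $\iota(s)$ and is clean at $s$, then $g_I(\sigma)=g_I(\tau)$.

\medskip
\textit{Proof of the Claim.} Let $\mathcal T$ be the track of $I$. It suffices to show that $g_{I'}$ is constant on the cube for every other $I'\in\mathcal T$.

Suppose that $I'$ is a switch interval. It does not contain $\iota(s)$, so by Lemma~\ref{lem:switch}(2) its switch is not contained in $W_s$. The switch is not cut either, because $\mathcal T$ is clean. Hence it is disjoint from $W_s$.

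Suppose that $I'$ is a check interval. By Lemma~\ref{lem:tracks}, we have $|2i-2\iota(s)|>20m\ge10t-210$ for all $i\in I'$. The positions of $W_s$ are within distance $t+1$ of $2\iota(s)$. By \eqref{eq:range}, the function $g_{I'}$ is therefore local on a set disjoint from $W_s$. This proves the Claim.

\medskip
By Lemma~\ref{lem:final}, the permutations $\sigma$ and $\tau$ differ by switches contained in $W_s$. The functions attached to check intervals are invariant under switches, so \emph{all} of them agree on $\sigma$ and $\tau$. So do the orientations of all switches that are not contained in $W_s$. The intervals of the $m$ switches contained in $W_s$ all contain $\iota(s)$, and thus lie on distinct tracks. The bit $g_{\mathcal T}$ of such a track then shows that its switch has the same orientation in $\sigma$ and in $\tau$. Hence $\sigma=\tau$.

Restricting the colouring to $\mbS_n$ gives the partition for $t\ge t_0$. If $t<t_0$, every window of length $t$ in $\ZZ$ lies in a window of length $t_0$, and we use the colouring for $t_0$. Thus $C=2^{2c+1}t_0!$ works for all $t$. The largest colour class gives the lower bound on $M(n,t)$, and the upper bound is Proposition~\ref{prop:upper}.
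\end{proof}

\section{Asymptotic Sharpness for Long Bursts}\label{sec:long}

In this section we show that the constant of Theorem~\ref{thm:main} can be replaced by $1+o(1)$ in the bound on $M(n,t)$, provided that $n=o(t\log t)$.

Put $k=n-t+1$. A $t$-burst code is a matching in the $k$-uniform hypergraph whose vertices are the cubes and whose edges are the permutations. This suggests R\"odl's semi-random method \cite{Ro}. The general matching theorems known to us, such as that of \cite{ABKV}, require $k$ to be at most logarithmic in the ratio of degree to codegree. Here that ratio is only $t$, while $k$ may exceed $t$. We therefore analyze a random process directly. It updates weights as martingales, an idea familiar from Johansson's work on graph colouring \cite{Jo}. The analysis rests on the fact that the windows in which two permutations share a cube form an interval.

\begin{definition}
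For an interval $I\subseteq[k]$ with $j+1$ elements, the set $\bigcap_{s\in I}Q_s(\sigma)$ is called a \emph{cell of order $j$}. In particular, the cells of order $0$ are the cubes.
\end{definition}

\begin{lemma}\label{lem:cells}
The following hold.
\begin{enumerate}
\item[(1)] A cell of order $j$ has $(t-j)!$ elements if $j<t$, and one element otherwise.
\item[(2)] A nonempty intersection of a cube at $u$ and a cube at $w$ is a cell of order $|u-w|$.
\item[(3)] Let $\sigma,\tau\in\mbS_n$ and $h\ge1$. There are at most $2h$ pairs $(u,w)$ with $|u-w|=h$ such that $Q_u(\sigma)\cap Q_w(\tau)\neq\emptyset$, $Q_u(\sigma)\ne Q_u(\tau)$ and $Q_w(\sigma)\ne Q_w(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $Q_u(\rho)\cap Q_w(\rho)$ consists of the permutations that agree with $\rho$ outside $W_u\cap W_w$, and $W_u\cap W_w$ is contained in every window between $W_u$ and $W_w$. This gives (1) and (2).

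For (3), let $D$ be the set of positions where $\sigma$ and $\tau$ differ. Then $D\subseteq W_u\cup W_w$, and $D$ is contained in neither window. Hence $\min\{u,w\}\le\min D<\max\{u,w\}$, which leaves at most $h$ choices for $\min\{u,w\}$.
\end{proof}

\begin{notation}
Let
\[
T=\frac{t\ln t}{10n},\qquad \eta=e^{-T}=t^{-t/(10n)}.
\]
Until Theorem~\ref{thm:long}, we assume that $t$ is large and that $\eta<1/3$. Then $k\le n\le t\ln t$, $T\le\frac1{10}\ln t$ and $\eta\ge t^{-1/10}$. Let $R$ be an integer that is sufficiently large in terms of $n$ and $t$, and let $\alpha=T/R$. For $0\le i\le R$ define
\[
\theta_i=t^{-1/2}(1+\alpha)^i\le t^{-2/5},\qquad
b_j(i)=\begin{cases}\theta_i^{\,j}&\text{if }0\le j<t,\\ \theta_i^{\,t}/k^2&\text{if }j\ge t.\end{cases}
\]
Omitting the index $i$, for $j<t$ we have
\begin{equation}\label{eq:sums}
\sum_{j<h<k}b_h\le2\theta b_j,\qquad \sum_{j<h<k}\sqrt{b_h}\le2\sqrt{\theta b_j},\qquad \sum_{0<h<k}2h\,b_h\le3\theta.
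\end{equation}
\end{notation}

We now describe the process. Every permutation $\sigma$ has a weight $x_\sigma$, initially $(1-\eta)/t!$, and $x(X)$ denotes the total weight of a set $X$. We will have that
\begin{equation}\label{eq:inv}
\text{after $i$ steps, every cell of order $j$ has weight at most $b_j(i)$.}
\end{equation}
For $i=0$ and $j<t$, the weight is in fact at most $(1-\eta)b_j(0)$, because $(t-j)!/t!\le(e/t)^j$. Step $i+1$ has three parts.

\begin{enumerate}
\item[1.] At most one \emph{event} takes place. For each $\rho\in\mbS_n$, with probability $\alpha x_\rho$ the permutation $\rho$ is \emph{selected} and all its $k$ cubes are \emph{hit}. For each cube $Q$, with probability $\alpha(1-x(Q))$ the cube $Q$ alone is hit. Since $\alpha$ is small, these probabilities sum to at most $1$. Every cube is hit with probability exactly $\alpha$.

\item[2.] A permutation $\tau$ is hit if one of its cubes is. Write $\alpha r_\tau$ for the probability of this, so that $1\le r_\tau\le k$. If $\tau$ is hit, its weight becomes $0$. Otherwise its weight is multiplied by $(1-\alpha)/(1-\alpha r_\tau)$, a number between $1$ and $1+2\alpha k$.

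\item[3.] A cell of order $j<t$ \emph{overflows} if its weight now exceeds $b_j(i+1)$. All permutations in overflowing cells get weight $0$.
\end{enumerate}

The third part ensures \eqref{eq:inv} for $j<t$. For $j\ge t$ a cell is a single permutation, whose weight never exceeds
\[
e^{2kT}/t!\le t^{t/5}(e/t)^t\le t^{-t/2}/k^2.
\]
So \eqref{eq:inv} always holds. Once a permutation is selected, it and all permutations that share a cube with it have weight $0$ forever. Hence the selected permutations form a $t$-burst code.

Fix $\sigma\in\mbS_n$. Let $\PP^*$ be the law of the modified process in which, at every step, the outcome of the first part is conditioned on not hitting $\sigma$. Let $\beta$ be the probability under $\PP^*$ that some cell containing $\sigma$ overflows during the $R$ steps.

\begin{lemma}\label{lem:tilt}
In the original process, $\sigma$ is selected with probability at least $(1-\eta)^2(1-\beta)/t!$.
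\end{lemma}

\begin{proof}
Consider a history of $i$ steps in which $\sigma$ is not hit. The ratio of its probability under $\PP^*$ to its original probability is the product of the factors $(1-\alpha r_\sigma)^{-1}$ over these steps. If no cell containing $\sigma$ has overflowed, the weight of $\sigma$ equals this ratio times $(1-\alpha)^i(1-\eta)/t!$. Hence, in the original process, the expected weight of $\sigma$ after $i$ steps is at least $(1-\alpha)^i(1-\eta)(1-\beta)/t!$.

Multiply by $\alpha$ and sum over $0\le i<R$. The claim follows from $1-(1-\alpha)^R\ge1-\eta$.
\end{proof}

It remains to bound $\beta$. We first study one step.

\begin{lemma}\label{lem:step}
Let $X\ni\sigma$ be a cell of order $j<t$. Let $L$ be its weight after $i$ steps, and $L'$ its weight after the second part of step $i+1$. Write $\theta=\theta_i$ and $b_j=b_j(i)$. Under $\PP^*$, and conditionally on the first $i$ steps,
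\[
\EE^*L'\le(1+\alpha j)L+8\alpha\theta b_j,\qquad
\mathrm{Var}^*L'\le33\,\alpha\theta b_j^2,\qquad
L'-\EE^*L'\le4\alpha kb_j.
\]
\end{lemma}

\begin{proof}
Let $\alpha r_{\sigma\tau}$ be the probability, before conditioning, that both $\sigma$ and $\tau$ are hit. Let $\gamma_\tau$ be the number of cubes that they share. One of the shared cubes is hit with probability at most $\alpha\gamma_\tau$. Any other event that hits both is the selection of some $\rho\in Q_u(\sigma)\cap Q_w(\tau)$, where $(u,w)$ is as in Lemma~\ref{lem:cells}(3). By Lemma~\ref{lem:cells}(2), \eqref{eq:inv} and \eqref{eq:sums}, it follows that $r_{\sigma\tau}\le\gamma_\tau+3\theta$.

Under $\PP^*$, the second part multiplies $x_\tau$ in expectation by
\[
\frac{(1-\alpha)(1-\alpha r_\sigma-\alpha r_\tau+\alpha r_{\sigma\tau})}{(1-\alpha r_\sigma)(1-\alpha r_\tau)}
=1+\alpha(r_{\sigma\tau}-1)+O(\alpha^2k^2)\le1+\alpha(\gamma_\tau-1+4\theta).
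\]
Let $I$ be the interval that defines $X$. For $w\in[k]\setminus I$, let $h(w)>j$ be the largest distance from $w$ to an element of $I$. A nonempty intersection of $X$ with a cube at $w$ is a cell of order $h(w)$, and each value of $h(w)$ occurs at most twice. Therefore
\[
\sum_{\tau\in X}x_\tau\gamma_\tau=\sum_{w\in[k]}x\bigl(X\cap Q_w(\sigma)\bigr)\le(j+1)L+4\theta b_j.
\]
Since $L\le b_j$, the first inequality follows.

For the variance, let $Z_w$ be the weight of the members of $X$ whose cube at $w$ is hit. Under $\PP^*$ we have $Z_w=0$ for $w\in I$, since these cubes contain $\sigma$. For $w\notin I$ we have $Z_w\le b_{h(w)}$, because at most one cube at $w$ is hit, and also $\EE^*Z_w\le2\alpha L$. The total weight $Z$ of the members of $X$ that are hit is at most $\sum_wZ_w$. By Minkowski's inequality and \eqref{eq:sums},
\[
\EE^*Z^2\le\Bigl(\sum_{w\notin I}\sqrt{2\alpha b_jb_{h(w)}}\Bigr)^2\le32\,\alpha\theta b_j^2.
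\]
Now $L'-L$ equals $-Z$ plus a term between $0$ and $2\alpha kL$. Thus
\[
\EE^*(L'-L)^2\le32\alpha\theta b_j^2+4\alpha^2k^2b_j^2\le 33\alpha\theta b_j^2.
\]

Finally, $L'\le(1+2\alpha k)L$. Moreover $\EE^*L'\ge(1-2\alpha k)L$, since under $\PP^*$ each permutation is hit with probability at most $2\alpha k$. This gives the last inequality.
\end{proof}

The two lemmas combine to give the main result of this section.

\begin{theorem}\label{thm:long}
There is an absolute constant $t_1$ such that, for all $n\ge t\ge t_1$,
\[
M(n,t)\ge\bigl(1-3\,t^{-t/(10n)}\bigr)\frac{n!}{t!}.
\]
In particular, $M(n,t)=(1-o(1))\,n!/t!$ whenever $t\to\infty$ and $n=o(t\log t)$.
\end{theorem}

\begin{proof}
If $\eta\ge1/3$ there is nothing to prove. Otherwise, fix $\sigma$ and a cell $X\ni\sigma$ of order $j<t$. In the notation of Lemma~\ref{lem:step}, put
\[
\xi_{i+1}=\frac{L'-\EE^*L'}{b_j(i+1)}.
\]
Under $\PP^*$ these are martingale differences. They are at most $4\alpha k$, and their conditional variances sum to at most $33\,Tt^{-2/5}$. Since $b_j(i+1)=(1+\alpha)^jb_j(i)\ge(1+\alpha j)b_j(i)$, we have
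\[
\frac{L'}{b_j(i+1)}\le\frac{L}{b_j(i)}+8\alpha t^{-2/5}+\xi_{i+1}.
\]
The third part of a step only decreases weights, and the initial ratio is at most $1-\eta$. By induction,
\[
\frac{L'}{b_j(i+1)}\le1-\eta+8Tt^{-2/5}+\xi_1+\cdots+\xi_{i+1}.
\]
For large $t$ we have $8Tt^{-2/5}\le\eta/2$. So $X$ can overflow only if some partial sum of the $\xi_i$ is at least $\eta/2$. By Theorem~\ref{thm:Fr}, and since $\alpha$ is small, this has probability at most
\[
\exp\Bigl(-\frac{\eta^2t^{2/5}}{300\,T}\Bigr)\le\exp\Bigl(-\frac{t^{1/5}}{30\ln t}\Bigr).
\]
At most $k^2\le t^4$ cells contain $\sigma$. Hence $\beta\le t^{-1/10}\le\eta$ for large $t$.

By Lemma~\ref{lem:tilt}, every permutation is selected with probability at least $(1-3\eta)/t!$. The selected permutations form a $t$-burst code, and its expected size is at least $(1-3\eta)\,n!/t!$.
\end{proof}

\section{Conclusion}

We studied the codes defined by the one property on which the averaging bound relies. Their largest size is within an absolute constant of $n!/t!$ for all $n$ and $t$, and it is asymptotic to $n!/t!$ when $t\to\infty$ and $n=o(t\log t)$. Hence no argument that uses only the fact that a code meets each cube at most once can improve the averaging bound by more than a constant factor. We close with three questions that our methods do not answer.

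\begin{enumerate}
\item For which $n$ and $t$ is $M(n,t)=n!/t!$? Equality holds for $t=2$ by the alternating group, and in the cases of Example~\ref{ex:affine}. We do not know of any $t\ge3$ for which it holds at every length, or for which it fails at some length.

\item Does $M(n,t)\,t!/n!$ tend to $1$ as $t\to\infty$, uniformly in $n$? If not, is $n\asymp t\log t$ the scale at which a loss appears?

\item Can the partition of Theorem~\ref{thm:main} be made explicit, with encoding and decoding in time polynomial in $n$ and $t$?
\end{enumerate}

\end{document}
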